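\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}

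\title{A sharp sample size threshold for wrapped-sum copulas\\ in high dimensions with unknown margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lalancette and Zimmerman attach to each density on the circle, called a generator, a $d$-dimensional copula under which any $d-1$ coordinates are independent and the sum of all $d$, taken modulo one, has that density. With known margins, the number of independent observations needed to tell two generators apart does not depend on $d$. We determine this number when the margins are continuous and otherwise unknown. For two fixed generators that are not rotations of each other, however irregular they are, it is asymptotic to $(\pi^2m^2/3)\,d/\log d$ as $d\to\infty$. Here $m$ is the least integer such that no rotation matches their first $m$ Fourier coefficients. We also find the limiting error of the best test throughout the transition window. Finally, we show that as $d\to\infty$, with unknown margins, no $(d-1)$-wise independent copula can be told from independence using $d/(10\log d)$ observations.
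\end{abstract}

\section{Introduction}

Fix $d\ge2$ and a probability measure $\mu$ on the circle $\TT=\R/\mathbb{Z}$, which we call a \emph{generator}. Let $U_1,\dots,U_{d-1}$ be uniform on $[0,1]$ and let $\xi\sim\mu$, all independent. The \emph{wrapped-sum copula} $C_\mu$ is the distribution function of
\[
\Big(U_1,\dots,U_{d-1},\ \Big(\xi-\sum_{j<d}U_j\Big)\bmod 1\Big).
\]
If $\mu$ has a density $f$, then $C_\mu$ has the density $f(\sum_j u_j \bmod 1)$. This is the family of \citet{LZ22}, who showed that its members are smooth even when $f$ is unbounded on every interval. Inference for a signed version is developed in \citet{LZ25}. Each $C_\mu$ is \emph{$(d-1)$-wise independent}: all of its $(d-1)$-dimensional margins equal the independence copula $\Pi$.

The dependence in $C_\mu$ is thus carried by one sum, to which every coordinate contributes. If the margins of the data are known, this sum can be computed for each observation. The result is a sample from $\mu$, and $d$ plays no role. If the margins are unknown, each of the $d$ terms has to be estimated and the errors accumulate. We ask how much of the generator can then be learned from $n$ observations when $d$ is large.

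Earlier work on ranks in high dimensions concerns dependence among a few coordinates at a time. Rank tests are rate optimal against various pairwise alternatives, in some cases with $d$ exponential in a power of $n$ \citep{HCL17,LD18,DHS20}. \citet{BP24a} construct tests for interactions of any fixed order, and use trivariate wrapped sums as an example. \citet{BP24b} control the effect of ranking on all margins of a fixed dimension when $\log d=o(n^{1/3})$. At the population level, \citet{KST26} study how far a $(d-1)$-wise independent copula can be from $\Pi$. We know of no earlier determination of the sample size needed to detect such a copula from ranks as $d$ grows.

We prove two main results. The first, in Section~\ref{sub:cutoff}, concerns any two fixed generators that are not rotations of each other. The total variation distance between the two laws of the ranks falls from 1 to 0 around
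\[
d=\frac{3}{\pi^2m^2}\,n\log n,
\]
where $m$ is the least integer such that no rotation matches the first $m$ Fourier coefficients. The window has width of order $n$, and we identify the limit inside it. This is a cutoff in the sense familiar from Markov chains \citep{D96}, with dimension in the place of time. The proof rests on a Gaussian approximation of the ranking errors (Section~\ref{sub:noise}), which also yields the optimal rate for estimating a generator up to rotation when $n\ll d\le n\log n$ (Section~\ref{sub:estimation}). The second result, in Section~\ref{sec:universal}, is that the ranks under \emph{every} $(d-1)$-wise independent copula are asymptotically uniform once $d\ge10\,n\log n$. Section~\ref{sec:examples} contains examples and Section~\ref{sec:discussion} some open questions.

Together, the results say that wrapped sums are, up to a constant factor in the sample size, the most visible interactions that involve all $d$ coordinates and no fewer. They also say that irregularity of the generator is no help in detection. A point mass and a trigonometric polynomial with nonzero first coefficient require the same sample size to first order.

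\subsection{Notation and conventions}

Put $e(x)=e^{2\pi\mathrm{i}x}$ and $\hat\mu(r)=\int e(rx)\,\mu(\dif x)$. The rotation of $\mu$ by $t$ is $\mu_t$, so that $\hat\mu_t(r)=e(rt)\hat\mu(r)$. The uniform generator is $\lambda$, and $C_\lambda=\Pi$. A sample is an $n\times d$ array with independent, identically distributed rows and continuous margins, and $n\ge2$. The law of its column-wise ranks depends only on the copula $C$ and is written $\cR_n(C)$. With $\TV(P,Q)=\sup_A|P(A)-Q(A)|$, we set
\[
\delta_{n,d}(\mu,\nu):=\TV\big(\cR_n(C_\mu),\cR_n(C_\nu)\big).
\]
We write $\cL$ for a law, $\KL$ for Kullback--Leibler divergence and $W_p$ for Wasserstein distance. Vectors carry the Euclidean norm $|\cdot|$. Matrices carry the operator norm $\|\cdot\|$, the Hilbert--Schmidt norm $\|\cdot\|_\HS$ and the semidefinite order $\preceq$. The vector of ones is $\bone\in\R^n$, and $B:=I+\bone\bone^\top$. Throughout, $\bG$ is standard normal in $\R^n$ and $\zeta$ has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb{C}$, each independent of everything else. Sums with values in $\TT^n$ are taken modulo one. Unless stated otherwise, limits are as $n\to\infty$ with $d=d_n\ge2$.

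\section{The ranks of a sample from $C_\mu$}\label{sec:ranks}

\subsection{Reduction to ranks}

We first record that nothing is lost by considering only ranks. The argument adapts the classical use of Ramsey's theorem to make a decision rule order invariant \citep{MSM85}.

\begin{prop}\label{prop:ramsey}
For any two $d$-dimensional copulas $C$ and $C'$,
\[
\inf_\phi\Big\{\sup_{\bm F}\EE_{C,\bm F}\,\phi+\sup_{\bm F}\EE_{C',\bm F}(1-\phi)\Big\}=1-\TV\big(\cR_n(C),\cR_n(C')\big),
\]
where $\phi:\R^{n\times d}\to[0,1]$ ranges over all tests and $\bm F=(F_1,\dots,F_d)$ over all continuous margins.
\end{prop}

\begin{proof}
The best rank test attains the right-hand side. Conversely, fix $\phi$, $\eta\in(0,1)$ and an integer $N\ge n$. For an integer array $\bm a$, let $\bar\phi(\bm a)$ be the average of $\phi$ over $\bm a+[0,1]^{n\times d}$. An array without ties in any column is determined by its ranks and by the $d$ sets of values in its columns. Colour each $d$-tuple of $n$-element subsets of $\mathbb N$ by the function that sends the ranks to $\lfloor\bar\phi/\eta\rfloor$. There are finitely many colours. By the product Ramsey theorem \citep{GRS90}, there are $N$-element sets $A_1,\dots,A_d$ such that all tuples drawn from them have the same colour. On the corresponding arrays, $\bar\phi$ is within $\eta$ of a rank test $\psi$.

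Take independent $\theta_{aj}$, uniform on $[0,1-\eta]$, and let $F_j$ be uniform on $\bigcup_{a\in A_j}[a+\theta_{aj},a+\theta_{aj}+\eta]$. Put $X_{kj}=F_j^{-1}(U_{kj})$, where $(U_{kj})$ is an independent sample from any copula. The integer parts of the $X_{kj}$ depend only on $(U_{kj})$, and have a tie in some column with probability at most $dn^2/N$. Given $(U_{kj})$ with no such tie, the fractional parts are independent and uniform on intervals of length $1-\eta$. Averaging over these random margins therefore gives $|\EE\phi-\EE\psi|\le\eta+nd\eta+dn^2/N$ under every copula. Let $\eta\to0$ and $N\to\infty$.
\end{proof}

\subsection{Ranking as Gaussian noise}\label{sub:noise}

Let $\bV^1,\bV^2,\dots$ be uniform on $[0,1]^n$ and let $\bxi\sim\mu^{\otimes n}$, all independent. The columns of a sample from $C_\mu$ are $\bV^1,\dots,\bV^{d-1}$ and $\bV^*:=(\bxi-\sum_{j<d}\bV^j)\bmod1$. For a column $\bV$, let $\bar\bV$ be its vector of ranks divided by $n+1$. The ranking errors are $\bD^j:=\bar\bV^j-\bV^j$ and $\bD^*:=\bar\bV^*-\bV^*$. For an integer $D\ge1$, let $\cG$ be the $\sigma$-field generated by $\bar\bV^1,\dots,\bar\bV^D$, and put
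\[
\bE:=\sum_{j\le D}\bD^j,\qquad \bY:=\bxi+\bE\in\TT^n,\qquad \sigma^2:=\frac{D}{12(n+1)}.
\]
The ranks can be compared with the noisy sample $\bY$ in both directions.

\begin{lemm}\label{lemm:sandwich}
The following can be done by randomizations that do not depend on $\mu$.
\begin{enumerate}
\item If $D\le d-1$, the ranks can be generated from $(\bar\bV^1,\dots,\bar\bV^D,\bY)$.
\item If $D\ge d-1$, then $\bY+\bD^*$ can be generated from the ranks.
\end{enumerate}
\end{lemm}

\begin{proof}
Modulo one, we have in the two cases
\[
\bV^*=\bY-\sum_{j\le D}\bar\bV^j-\sum_{D<j<d}\bV^j,\qquad
\bY+\bD^*=\bar\bV^*+\sum_{j<d}\bar\bV^j+\sum_{d\le j\le D}\bD^j .
\]
In each identity, the columns in the last sum are independent of the given data and can be simulated.
\end{proof}

For $D=d-1$, the vector $\bY+\bD^*$ consists of the wrapped row sums of the normalized ranks. Our next result says that the noise $\bE$ amounts to a uniform rotation shared by all rows, plus a nearly isotropic Gaussian vector. It does not involve $\mu$.

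\begin{prop}\label{prop:noise}
Suppose that $D/n\to\infty$ and $D\le n^{3/2}$. There is a $\cG$-measurable covariance matrix $\Lambda$ with
\begin{equation}\label{eq:Lambda}
\|\Lambda-\sigma^2I\|\le\sigma^{3/2},\qquad \max_k|\Lambda_{kk}-\sigma^2|\le n^{-1/5},
\end{equation}
such that
\[
\EE\,\TV\big(\cL(\bE\bmod1\mid\cG),\ \cL((\Theta\bone+\bZ)\bmod 1\mid\cG)\big)\to0 .
\]
Here, given $\cG$, the vector $\bZ\sim\cN(0,\Lambda)$ and the rotation $\Theta\sim\lambda$ are independent.
\end{prop}

\begin{proof}
Note that $\sigma\to\infty$. Below, $J\subseteq\{1,\dots,D\}$ has $|J|\ge D/3$, and $\bE_J:=\sum_{j\in J}\bD^j$.

\textbf{Integration by parts.} Let $K(u,v)=\min(u,v)-uv$. On the simplex $0<v_1<\dots<v_n<1$, the vector field $(K(v_k,v_l))_{l\le n}$ is tangent to every face and has divergence $k-(n+1)v_k$. Put $\tau^j:=(K(V^j_k,V^j_l))_{k,l}/(n+1)$. For smooth $\psi$, the divergence theorem gives
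\begin{equation}\label{eq:stein}
\EE\big[\bD^j\psi(\bD^j)\mid\cG\big]=\EE\big[\tau^j\nabla\psi(\bD^j)\mid\cG\big].
\end{equation}
This is the usual integration by parts formula for the Dirichlet distribution. It makes $\tau^j$ a Stein kernel, as in \citet{LNP15}. Since $\int K(u,u)\dif u=1/6$ and $\iint K=1/12$,
\begin{equation}\label{eq:cov}
\EE\,\bD^j(\bD^j)^\top=\EE\tau^j=\frac{B}{12(n+1)}.
\end{equation}
Let $\tau_J=\sum_{j\in J}\tau^j$ and $\Sigma_J=\EE[\tau_J\mid\cG]$. As $K$ is 1-Lipschitz in each variable, the expected conditional variance of $K(V_k^j,V_l^j)$ is at most $\EE(|\Delta_k^j|+|\Delta_l^j|)^2\le 2/(3(n+1))$. Summing over $j$, $k$ and $l$,
\begin{equation}\label{eq:HS}
\EE\|\tau_J-\Sigma_J\|_\HS^2\le8\sigma^2 .
\end{equation}

\textbf{The conditional covariance.} Let $A^j$ be independent, identically distributed symmetric matrices. Suppose that the subexponential norm of $\bx^\top A^j\bx$ is bounded by an absolute constant whenever $\bx^\top B\bx=1$. Bernstein's inequality and a union bound over a $1/4$-net of $9^n$ points \citep[Sections 2.8 and 4.4]{V18} give
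\begin{equation}\label{eq:net}
\Big\|B^{-1/2}\sum_{j\in J}(A^j-\EE A^j)B^{-1/2}\Big\|=O_\Prob(\sqrt{nD}).
\end{equation}
This applies to $A^j=(n+1)\tau^j$. Indeed,
\[
\bx^\top A^j\bx=\int_0^1\Big(\sum_kx_k\big(1\{t<V_k^j\}-V_k^j\big)\Big)^2\dif t .
\]
The inner sum has mean $(1/2-t)\bone^\top\bx\in[-1/2,1/2]$ and is uniformly subgaussian by Hoeffding's inequality. Its square is uniformly subexponential, and so is the integral. Combining \eqref{eq:cov}, \eqref{eq:HS} and \eqref{eq:net}, and using $B\succeq I$,
\begin{equation}\label{eq:Sigma}
\big\|B^{-1/2}\Sigma_JB^{-1/2}-(|J|/D)\sigma^2I\big\|=O_\Prob(\sigma).
\end{equation}

\textbf{A Gaussian summand.} Let $s=\sigma/5$. We claim that $\cL(\bE_J\mid\cG)$ is within $o_\Prob(1)$, in total variation, of the convolution of some law with $\cN(0,s^2I)$. To see this we split each column at its median. Let $p=\lceil n/2\rceil$ and $q=n+1-p$, and let $M^j$ be the $p$th smallest entry of $\bV^j$. Define
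\[
w_k^j=V_k^j/M^j\ \text{ if }V_k^j\le M^j,\qquad w_k^j=(1-V_k^j)/(1-M^j)\ \text{ otherwise.}
\]
Then $M^j\sim\mathrm{Beta}(p,q)$ is independent of $(\bar\bV^j,\bw^j)$, and $\bV^j-M^j\bw^j$ is a function of $(\bar\bV^j,\bw^j)$. The variance of $M^j$ and its Fisher information for location are
\[
v=\frac{pq}{(n+1)^2(n+2)}\sim\frac1{4n},\qquad \mathcal I=\frac{n(n-1)(n-3)}{(p-2)(q-2)}.
\]
Since $|p-q|\le1$, we have $v\mathcal I=1+O(n^{-2})$. By the Gaussian logarithmic Sobolev inequality, the divergence of $M^j$ from $\cN(\EE M^j,v)$ is at most $(v\mathcal I-1)/2$. By Pinsker's inequality, replacing every $M^j$ by such a normal variable costs $O(\sqrt D/n)=o(1)$ in total variation. After this replacement, and given $\cG$ and the $\bw^j$, the vector $\bE_J$ is Gaussian with covariance $v\sum_{j\in J}\bw^j(\bw^j)^\top$.

The vector $\bw^j$ has an entry 1 in a uniformly random position, and its other entries are independent and uniform on $[0,1]$. Hence \eqref{eq:net} applies to $A^j=\bw^j(\bw^j)^\top$, and
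\[
\EE(\bx^\top\bw^j)^2\ge\frac{n-1}{12n}|\bx|^2+\frac14(\bone^\top\bx)^2\ge\frac{\bx^\top B\bx}{24}.
\]
The covariance is therefore at least $(1-o_\Prob(1))\sigma^2I/24$, which proves the claim.

\textbf{Exchanging two halves.} Given $\cG$, let $\bZ_J\sim\cN(0,\Sigma_J)$ be independent of the columns. For a Borel set $F\subseteq\R^n$, put $\psi(\bx)=\Prob(\bx+s\bG\in F)$. For symmetric $A$,
\[
\langle A,\nabla^2\psi(\bx)\rangle=s^{-2}\,\EE\big[1_F(\bx+s\bG)(\bG^\top A\bG-\operatorname{tr}A)\big],
\]
so $\|\nabla^2\psi\|_\HS\le\sqrt2/s^2$. By \eqref{eq:stein} and Gaussian integration by parts, the derivative in $t$ of $\EE[\psi(\sqrt t\bE_J+\sqrt{1-t}\bZ_J)\mid\cG]$ is
\[
\tfrac12\EE\big[\langle\tau_J-\Sigma_J,\nabla^2\psi(\sqrt t\bE_J+\sqrt{1-t}\bZ_J)\rangle\mid\cG\big].
\]
Integrating over $t\in(0,1)$ and using \eqref{eq:HS},
\begin{equation}\label{eq:swap}
\TV\big(\cL(\bE_J+s\bG\mid\cG),\cL(\bZ_J+s\bG\mid\cG)\big)=O_\Prob(1/\sigma).
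\end{equation}
Partition $\{1,\dots,D\}$ into sets $J$ and $J'$ of size at least $D/3$. The Gaussian summand of $\bE_{J'}$ allows us, by \eqref{eq:swap}, to replace $\bE_J+\bE_{J'}$ by $\bZ_J+\bE_{J'}$. By \eqref{eq:Sigma}, $\Sigma_J\succeq s^2I$ with probability tending to one, so we may then replace $\bE_{J'}$ by an independent $\bZ_{J'}$. Thus $\cL(\bE\mid\cG)$ is within $o_\Prob(1)$ of $\cN(0,\Sigma)$, where $\Sigma=\Sigma_{\{1,\dots,D\}}$.

\textbf{The rotation.} By \eqref{eq:Sigma}, $\Sigma\succeq(\sigma^2/2)\bone\bone^\top$ with probability tending to one. Modulo one, $\cN(0,\sigma^2/2)$ converges to $\lambda$ in total variation. So adding $\Theta\bone$ changes the conditional law modulo one by $o_\Prob(1)$. Once $\Theta\bone$ is present, the component of the Gaussian vector along $\bone$ does not affect this law. We may therefore replace $\Sigma$ by
\[
\Lambda:=P\Sigma P+\sigma^2(I-P),\qquad P:=I-\bone\bone^\top/n .
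\]
As $PBP=P$, \eqref{eq:Sigma} gives $\|\Lambda-\sigma^2I\|=O_\Prob(\sigma)$. Each $\Lambda_{kk}-\sigma^2$ is a sum of $D\le n^{3/2}$ independent centred terms of size $O(1/n)$. By Hoeffding's inequality and a union bound, \eqref{eq:Lambda} holds with probability tending to one. Where it fails, redefine $\Lambda=\sigma^2I$.
\end{proof}

\subsection{The cutoff}\label{sub:cutoff}

Suppose that $\nu$ is not a rotation of $\mu$. Let $m=m(\mu,\nu)$ be the least positive integer for which no $t$ satisfies $\hat\nu_t(r)=\hat\mu(r)$ for all $1\le r\le m$. It is finite by compactness of $\TT$. In particular, $m(\mu,\lambda)$ is the first $r\ge1$ with $\hat\mu(r)\ne0$. Choose $t_0$ with $\hat\nu_{t_0}(r)=\hat\mu(r)$ for $1\le r<m$, and consider the closed subgroup
\[
H:=\{t\in\TT:\hat\mu_t(r)=\hat\mu(r)\text{ for }1\le r<m\}.
\]
For $z\in\mathbb C$, let $\Gamma(z)$ be the law of $e(m\Theta_H)z+\zeta$, where $\Theta_H$ is Haar distributed on $H$. Define
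\[
\Psi(\gamma):=\TV\Big(\Gamma\big(e^{-\gamma/2}\hat\mu(m)\big),\ \Gamma\big(e^{-\gamma/2}\hat\nu_{t_0}(m)\big)\Big),\qquad\gamma\in\R .
\]
By the definition of $m$, the orbits of $\hat\mu(m)$ and $\hat\nu_{t_0}(m)$ under $H$ are disjoint compact sets. Hence $\Psi$ is continuous, takes values in $(0,1)$, and has limits $\Psi(-\infty)=1$ and $\Psi(\infty)=0$.

\begin{theo}\label{theo:cutoff}
Let $\mu\ne\nu$ be fixed generators.
\begin{enumerate}
\item If $\nu$ is a rotation of $\mu$, then $\delta_{n,d}(\mu,\nu)\to1$ when $d/n\to0$, and $\delta_{n,d}(\mu,\nu)\to0$ when $d/n\to\infty$.
\item Otherwise, let $m=m(\mu,\nu)$. If
\[
\frac{\pi^2m^2d}{3n}-\log n\to\gamma\in[-\infty,\infty],
\]
then $\delta_{n,d}(\mu,\nu)\to\Psi(\gamma)$.
\end{enumerate}
\end{theo}

Before turning to the proof, we restate the second part in terms of sample size.

\begin{coro}\label{coro:size}
Fix $\alpha\in(0,1)$ and generators $\mu,\nu$ that are not rotations of each other. Let $N_d$ be the least $n$ for which some test of $C_\mu$ against $C_\nu$ has worst-case error probabilities, over all continuous margins, that sum to at most $\alpha$. Then
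\[
N_d\sim\frac{\pi^2\,m(\mu,\nu)^2}{3}\,\frac{d}{\log d},\qquad d\to\infty .
\]
\end{coro}

\begin{proof}
By Proposition~\ref{prop:ramsey}, $N_d$ is the least $n$ with $\delta_{n,d}\ge1-\alpha$. The ranks of a sample determine those of a subsample, so $\delta_{n,d}$ is nondecreasing in $n$. If $n$ is asymptotic to $1\pm\epsilon$ times the stated value, Theorem~\ref{theo:cutoff} applies with $\gamma=\mp\infty$.
\end{proof}

To prove the theorem we must handle the correlations in $\Lambda$. Bounding $\Lambda$ by multiples of the identity would locate the cutoff, but is too crude for the window. The next lemma shows that the correlations carry no additional information in the limit. For $\bx\in\TT^n$ and $r\ge1$, write
\[
T_r(\bx):=n^{-1/2}\sum_{k=1}^ne(rx_k),\qquad b_r:=\sqrt n\,e^{-2\pi^2r^2\sigma^2},
\]
and let $\bm T:=(T_1/b_1,\dots,T_{m-1}/b_{m-1},T_m)$.

\begin{lemm}\label{lemm:gauss}
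Fix $m\ge1$ and suppose that $b_m\to b\in(0,\infty)$. Let $\Lambda$ be any deterministic sequence of covariance matrices satisfying \eqref{eq:Lambda}, and let $Q_\mu$ be the law on $\TT^n$ of $\bX=\bxi+\bZ$, with $\bxi\sim\mu^{\otimes n}$ and $\bZ\sim\cN(0,\Lambda)$ independent.
\begin{enumerate}
\item Under $Q_\mu$, $\bm T$ converges in law to $(\hat\mu(1),\dots,\hat\mu(m-1),\,b\hat\mu(m)+\zeta)$.
\item If $\hat\nu(r)=\hat\mu(r)$ for $1\le r<m$, then $\limsup\KL(Q_\nu\,\|\,Q_\mu)\le b^2|\hat\nu(m)-\hat\mu(m)|^2$.
\end{enumerate}
\end{lemm}

\begin{proof}
Here $\sigma^2\asymp\log n$. Put $\sigma_0^2=\sigma^2-\sigma^{3/2}$, $A=(\Lambda-\sigma_0^2I)^{1/2}$ and $\rho_r=e^{-2\pi^2r^2\sigma_0^2}$. For fixed $r$,
\[
\|A\|\le n^{o(1)},\qquad \rho_r=n^{-r^2/(2m^2)+o(1)},\qquad\sqrt n\rho_r=b_rn^{o(1)}.
\]
Let $f_\mu$ be the density on $\TT$ of $\mu*\cN(0,\sigma_0^2)$. Its Fourier coefficients are $\rho_r\hat\mu(r)$, so $\|f_\mu-1\|_{C^2}=O(\rho_1)$. For $\nu$ as in part 2, $\|f_\mu-f_\nu\|_{C^1}=O(\rho_m)$. We can realize $Q_\mu$ by taking the $X_k$ independent given $\bG$, with densities $f_\mu(\cdot-(A\bG)_k)$.

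\textbf{Stability of the posterior.} For $S\subseteq\{1,\dots,n\}$, the law $\pi_\mu^S$ of $\bG$ given $\bX_S=\bx_S$ has density proportional to $e^{-h_\mu}$, where
\[
h_\mu(\bm g)=\tfrac12|\bm g|^2-\sum_{l\in S}\log f_\mu\big(x_l-(A\bm g)_l\big).
\]
Since $\|A\|^2\rho_1\to0$, we have $\nabla^2h_\mu\succeq I/2$ for large $n$. Let $\kappa$ be any generator, and put $\omega_\kappa=\|(\log f_\mu-\log f_\kappa)'\|_\infty$. The transport and logarithmic Sobolev inequalities for strongly log-concave measures \citep{OV00} give
\[
W_2(\pi_\mu^S,\pi_\kappa^S)\le2\sup|\nabla h_\mu-\nabla h_\kappa|\le2\|A\|\sqrt n\,\omega_\kappa .
\]
Let $q_{\mu,k}^S(r)=\int e(r(A\bm g)_k)\,\pi_\mu^S(\dif\bm g)$. Using an optimal coupling,
\[
\sum_{k=1}^n|q_{\mu,k}^S(r)-q_{\kappa,k}^S(r)|^2\le16\pi^2r^2\|A\|^4\,n\,\omega_\kappa^2 .
\]

Now reveal the coordinates in an independent, uniformly random order $k_1,\dots,k_n$. Write $q_{\mu,i}$ for $q^S_{\mu,k}$ with $S=\{k_1,\dots,k_{i-1}\}$ and $k=k_i$. Given $S$, the index $k_i$ is uniform on $n-i+1$ values. Summing the harmonic series, we find for $r\le m$ that
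\begin{equation}\label{eq:order}
\EE_{\mathrm{ord}}\sum_{i=1}^n|q_{\mu,i}(r)-q_{\kappa,i}(r)|^2\le n^{1+o(1)}\omega_\kappa^2 ,
\end{equation}
uniformly in $\bx$, where $\EE_{\mathrm{ord}}$ averages over the order.

Let $p_{\mu,i}$ be the conditional density of $X_{k_i}$ given the order and the earlier coordinates. It is a mixture of translates of $f_\mu$, so it equals $1+O(\rho_1)$ uniformly. Its Fourier coefficients are
\[
\hat p_{\mu,i}(r)=\rho_r\,\hat\mu(r)\,q_{\mu,i}(r).
\]
For $\kappa=\lambda$ the posterior is the prior, so $\rho_rq_{\lambda,i}(r)=\exp(-2\pi^2r^2\Lambda_{k_ik_i})$. Also $\omega_\lambda=O(\rho_1)$. Thus \eqref{eq:Lambda} and \eqref{eq:order} yield, for $r\le m$ and uniformly in $\bx$,
\begin{equation}\label{eq:drift}
\Big(\EE_{\mathrm{ord}}\sum_i\big|\hat p_{\mu,i}(r)-n^{-1/2}b_r\hat\mu(r)\big|^2\Big)^{1/2}\le b_r\big(n^{o(1)}\rho_1+O(n^{-1/5})\big)=o(b_r).
\end{equation}

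\textbf{Part 1.} By \eqref{eq:drift} and the Cauchy--Schwarz inequality,
\[
T_r(\bX)=b_r\hat\mu(r)+o_\Prob(b_r)+n^{-1/2}\sum_i\big(e(rX_{k_i})-\hat p_{\mu,i}(r)\big).
\]
The summands are bounded martingale differences. Their conditional covariances converge uniformly to that of a uniform point on the unit circle. The last term therefore converges in law to $\zeta$, by the martingale central limit theorem. Part 1 follows because $b_r\to\infty$ for $r<m$.

\textbf{Part 2.} We use the chain rule, the inequality $u\log(u/v)-u+v\le(u-v)^2/(2\min(u,v))$ and Parseval's identity. They give
\[
\KL(Q_\nu\,\|\,Q_\mu)\le(1+o(1))\sum_{r\ge1}\int\EE_{\mathrm{ord}}\sum_i|\hat p_{\nu,i}(r)-\hat p_{\mu,i}(r)|^2\dif Q_\nu .
\]
For $r<m$, apply \eqref{eq:order} with $\omega_\nu=O(\rho_m)$. The $r$th term is then at most $\rho_1^2n^{1+o(1)}\rho_m^2\to0$. The terms with $r>m$ sum to at most $4n\sum_{r>m}\rho_r^2\to0$. By \eqref{eq:drift}, applied to both generators, the term $r=m$ converges to $b^2|\hat\nu(m)-\hat\mu(m)|^2$.
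\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:cutoff}]
\textbf{Rotations.} If $d/n\to0$, take $D=d-1$. By \eqref{eq:cov}, each coordinate of $\bE+\bD^*$ has second moment $O(d/n)$. The empirical distribution of the entries of $\bY+\bD^*$ therefore converges weakly to the generator, in probability. It is a function of the ranks, so $\delta_{n,d}\to1$. If $d/n\to\infty$, take $D=\min(d-1,\lfloor n^{3/2}\rfloor)$. The law of $\bxi+\Theta\bone$ is unchanged by rotating the generator, so $\delta_{n,d}\to0$ by Lemma~\ref{lemm:sandwich} and Proposition~\ref{prop:noise}.

For part 2, let $\gamma'\in\R$ and let $D$ satisfy $\pi^2m^2D/(3n)-\log n\to\gamma'$. Then $b_m\to b:=e^{-\gamma'/2}$. We show that
\[
\limsup\delta_{n,d}\le\Psi(\gamma')\ \text{ if }D\le d-1,\qquad\liminf\delta_{n,d}\ge\Psi(\gamma')\ \text{ if }D\ge d-1 .
\]
The first bound applies for every $\gamma'<\gamma$ and the second for every $\gamma'>\gamma$, so the result will follow by continuity. Whenever $\Theta\bone$ is present, we may and do replace $\nu$ by $\nu_{t_0}$. Lemma~\ref{lemm:gauss} holds along every sequence satisfying \eqref{eq:Lambda}, so it can be applied conditionally on $\cG$.

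\textbf{Upper bound.} The rotation $\Theta$ has the law of $\Theta_H$ plus an independent uniform rotation. By Lemma~\ref{lemm:sandwich} and Proposition~\ref{prop:noise}, it suffices to prove
\begin{equation}\label{eq:upper}
\limsup\TV\Big(\int_HQ_{\mu_t}\dif t,\int_HQ_{\nu_t}\dif t\Big)\le\Psi(\gamma'),
\end{equation}
where $\dif t$ is the Haar probability measure. We use the classical principle that a statistic which retains almost all of the divergence is almost sufficient.

Let $\kappa$ be $\mu_t$ or $\nu_t$ with $t\in H$. It shares its first $m-1$ coefficients with $\mu$. Let $\ell_\kappa$ be the density of $\cL(b\hat\kappa(m)+\zeta)$ with respect to $\cL(b\hat\mu(m)+\zeta)$, and let $\ell_\kappa^L$ be its truncation to $[1/L,L]$. If $\tilde Q$ is the probability measure proportional to $\ell_\kappa^L(T_m)\,Q_\mu$, then
\[
\KL(Q_\kappa\,\|\,\tilde Q)=\KL(Q_\kappa\,\|\,Q_\mu)-\int\log\ell_\kappa^L(T_m)\dif Q_\kappa+\log\int\ell_\kappa^L(T_m)\dif Q_\mu .
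\]
Let $n\to\infty$ and then $L\to\infty$. By part 1 of Lemma~\ref{lemm:gauss}, the first integral tends to $b^2|\hat\kappa(m)-\hat\mu(m)|^2$ and the second to 1. Part 2 and Pinsker's inequality then give
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\int\Big|\frac{\dif Q_\kappa}{\dif Q_\mu}-\ell_\kappa^L(T_m)\Big|\dif Q_\mu=0 .
\]
These integrals are at most $1+L$, and their upper limits in $n$ are at most 3. The relation can therefore be integrated over $t\in H$. Up to an error that vanishes in the iterated limit, the distance in \eqref{eq:upper} equals
\[
\frac12\int\Big|\int_H\big(\ell^L_{\mu_t}-\ell^L_{\nu_t}\big)(T_m)\dif t\Big|\dif Q_\mu .
\]
The integrand is a bounded continuous function of $T_m$. By part 1, the iterated limit is $\Psi(\gamma')$.

\textbf{Lower bound.} By Lemma~\ref{lemm:sandwich}, $\bm T(\bY+\bD^*)$ can be generated from the ranks. We first remove $\bD^*$. The vector $\bY'=\bY-\bD^1$ does not involve $\bV^1$, so $\bV^*$ is uniform and independent of $\bY'$. By \eqref{eq:cov}, $|\bD^1|$ and $|\bD^*|$ are $O_\Prob(1)$. For $r\le m$, a Taylor expansion gives
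\[
\sqrt n\big(T_r(\bY+\bD^*)-T_r(\bY)\big)=2\pi\mathrm{i}r\sum_ke(rY_k')\Delta_k^*+O\big(|\bD^*|^2+|\bD^1||\bD^*|\big).
\]
By \eqref{eq:cov} again, the second absolute moment of the sum given $\bY'$ is at most $1+|T_r(\bY')|^2$. Moreover $|T_r(\bY')-T_r(\bY)|\le2\pi r|\bD^1|$. Hence
\[
T_r(\bY+\bD^*)=T_r(\bY)+n^{-1/2}(1+|T_r(\bY)|)\,O_\Prob(1).
\]
By Proposition~\ref{prop:noise} and Lemma~\ref{lemm:gauss}, under the generator $\kappa\in\{\mu,\nu\}$ the statistic $\bm T(\bY+\bD^*)$ converges in law to
\[
\Big(\big(e(r\Theta)\hat\mu(r)\big)_{1\le r<m},\ e(m\Theta)\,b\hat\kappa(m)+\zeta\Big).
\]
The first $m-1$ coordinates determine the coset $\Theta+H$. Choose a representative $\Theta'$ of it measurably. Then $\Theta-\Theta'$ is Haar distributed on $H$, and $e(-m\Theta')$ times the last coordinate has law $\Gamma(b\hat\kappa(m))$. The two limit laws are thus at distance at least $\Psi(\gamma')$. Total variation is lower semicontinuous under weak convergence, which completes the proof.
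\end{proof}

\subsection{Estimating the generator}\label{sub:estimation}

When $d/n\to\infty$, Theorem~\ref{theo:cutoff} shows that the generator can at best be recovered up to rotation. We therefore measure error by $W(\mu,\nu):=\min_tW_1(\mu,\nu_t)$.

\begin{prop}\label{prop:estimation}
Suppose that $d/n\to\infty$ and $d\le n\log n$, and put $\epsilon_n=\sqrt{d/(n\log n)}$. There are absolute constants $a_1,a_2>0$ with the following properties. Every rank-based estimator $\tilde\mu$ satisfies $\liminf\sup_\mu\Prob(W(\tilde\mu,\mu)\ge a_1\epsilon_n)\ge1/2$, and some rank-based estimator satisfies $\sup_\mu\Prob(W(\tilde\mu,\mu)>a_2\epsilon_n)\to0$.
\end{prop}

\begin{proof}
Take $D=d-1$. The argument follows the usual pattern for Gaussian deconvolution \citep{CH88}.

For the lower bound, let $M=\lceil1/\epsilon_n\rceil$ and let $\nu$ have density $1+\cos(2\pi Mx)$. Testing against $\cos(2\pi Mx)/(2\pi M)$ gives $W(\nu,\lambda)\ge1/(4\pi M)\ge\epsilon_n/(8\pi)$. Define $\sigma_0$, $\rho_r$ and $f_\nu$ as in the proof of Lemma~\ref{lemm:gauss}. Since $\Lambda\succeq\sigma_0^2I$, Lemma~\ref{lemm:sandwich} and Proposition~\ref{prop:noise} give
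\[
\delta_{n,d}(\nu,\lambda)\le\TV(f_\nu^{\otimes n},\lambda^{\otimes n})+o(1)\le\sqrt n\rho_M+o(1)\le n^{1/2-\pi^2/6+o(1)}+o(1)\to0 .
\]
The first claim follows by comparing these two generators.

For the upper bound, let $M=\lfloor1/(4\epsilon_n)\rfloor=O(\sqrt{\log n})$ and $1\le r\le M$. Given $\cG$, the average $n^{-1}\sum_ke(r(\xi_k+Z_k))$ has mean $\hat\mu(r)e^{-2\pi^2r^2\sigma^2}+O(r^2n^{-1/5})$. Conditioning on $\bZ$ and using the Gaussian Poincar\'e inequality, its variance is at most $(1+4\pi^2r^2\|\Lambda\|)/n$. Adding $\bD^*$ changes the average by at most $2\pi r|\bD^*|/\sqrt n$. Finally, $e^{2\pi^2M^2\sigma^2}\le n^{1/9}$. Under the coupling provided by Proposition~\ref{prop:noise}, it follows that
\[
\max_{1\le r\le M}\big|T_r(\bY+\bD^*)/b_r-\hat\mu_\Theta(r)\big|\le n^{-1/18}
\]
with probability tending to one, uniformly in $\mu$. Let $\tilde\mu$ be a generator whose first $M$ coefficients are within $2n^{-1/18}$ of these statistics, if one exists. By Jackson's theorem, every 1-Lipschitz function on $\TT$ is uniformly within $O(1/(M+1))$ of a trigonometric polynomial of degree at most $M$. Hence $W_1(\tilde\mu,\mu_\Theta)=O(1/(M+1)+Mn^{-1/18})=O(\epsilon_n)$ on this event.
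\end{proof}

\section{A bound for all $(d-1)$-wise independent copulas}\label{sec:universal}

One might hope to make a $d$-fold interaction much more visible by replacing the wrapped sum with a better code. The next result shows that at most a constant factor can be gained. The copula may be singular and may depend on $n$.

\begin{theo}\label{theo:universal}
For all $n,d\ge2$ and every $(d-1)$-wise independent copula $C$ on $[0,1]^d$,
\[
\TV\big(\cR_n(C),\cR_n(\Pi)\big)\le2\,n^{4/3}\,(2/3)^{d/(3n+3)} .
\]
\end{theo}

Since $10\log(3/2)>4$, the bound tends to zero if $n\to\infty$ and $d\ge10\,n\log n$. It also tends to zero if $d\to\infty$ and $n\le d/(10\log d)$. By Proposition~\ref{prop:ramsey}, no test with unknown margins then does asymptotically better than guessing.

The proof uses a contraction property of ranking on the components of the Hoeffding decomposition \citep{H48}. On the real space $L^2([0,1]^n)$, let $\mathsf P$ be conditional expectation given the ranks, and let $\mathsf M_k$ be integration over the $k$th coordinate. These are orthogonal projections, and the $\mathsf M_k$ commute.

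\begin{lemm}\label{lemm:contraction}
Let $S\subseteq\{1,\dots,n\}$. If $\mathsf M_kg=0$ for every $k\in S$, then $\|\mathsf Pg\|_2^2\le(2/3)^{|S|/(n+1)}\|g\|_2^2$.
\end{lemm}

\begin{proof}
Put $h=\mathsf Pg$. For $k\in S$, the relative order of the coordinates other than the $k$th is a function both of those coordinates and of the ranks. So $h$, like $g$, has conditional mean zero given this order. We claim that for distinct $k,l\in S$,
\begin{equation}\label{eq:polya}
\|\mathsf M_kh\|_2^2=\frac{\|h\|_2^2}{n+1},\qquad\|\mathsf M_k\mathsf M_lh\|_2^2\le\frac{2\|h\|_2^2}{(n+1)^2}.
\end{equation}
Recall that $N-1$ uniform points cut $[0,1]$ into $N$ gaps, and that the gaps $I_1,I_2,\dots$ occupied by further uniform points form a P\'olya sequence:
\[
\Prob(I_{t+1}=i\mid I_1,\dots,I_t)=\frac{1+\#\{u\le t:I_u=i\}}{N+t}.
\]
This sequence is independent of the relative order of the $N-1$ points.

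For the first claim, condition on the order of the coordinates other than the $k$th, so that $N=n$. Then $h=h(I_1)$ with $\sum_ih(i)=0$, and therefore $\EE[h(I_2)\mid I_1]=h(I_1)/(n+1)$. Averaging over the order, $\|\mathsf M_kh\|_2^2=\EE\,h(I_1)h(I_2)=\|h\|_2^2/(n+1)$.

For the second, condition on the order of the coordinates other than the $k$th and $l$th, so that $N=n-1$. Let $a(i,j)$ be the conditional mean of $h$ when these two fall in gaps $i$ and $j$. The mean zero conditions read
\[
\sum_ja(i,j)+a(i,i)=0,\qquad\sum_ia(i,j)+a(j,j)=0 .
\]
The first gives $\EE[a(I_3,I_4)\mid I_1,I_2,I_3]=(a(I_3,I_1)+a(I_3,I_2))/(n+2)$. The second then gives
\[
\EE[a(I_3,I_4)\mid I_1,I_2]=\frac{a(I_2,I_1)+a(I_1,I_2)}{(n+1)(n+2)}.
\]
Now $\|\mathsf M_k\mathsf M_lh\|_2^2=\EE\,a(I_1,I_2)a(I_3,I_4)$ and $\EE\,a(I_1,I_2)^2\le\|h\|_2^2$. Exchangeability and the Cauchy--Schwarz inequality complete the proof of \eqref{eq:polya}.

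Let $x=|S|/(n+1)$ and $u=\sum_{k\in S}\mathsf M_kh$. Then $\langle g,u\rangle=0$. By \eqref{eq:polya}, $\langle h,u\rangle=x\|h\|_2^2$ and $\|u\|_2^2\le x(1+2x)\|h\|_2^2$. Consequently
\[
\|h\|_2^2=\Big\langle g,\,h-\frac{u}{1+2x}\Big\rangle\le\|g\|_2\,\|h\|_2\sqrt{\frac{1+x}{1+2x}} .
\]
The function $\log((1+2x)/(1+x))$ is concave on $[0,1]$, so it is at least $x\log(3/2)$ there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:universal}]
Let $\eta\in(0,1)$. Add to the last entry of each row an independent uniform variable on $[0,\eta]$, modulo one. The ranks change only if one of these entries exceeds $1-\eta$ or two are within $\eta$ of each other. This has probability at most $n^2\eta$.

The perturbed copula $C'$ is still $(d-1)$-wise independent. Its first $d-1$ coordinates are uniform on the cube, and the last has conditional density at most $1/\eta$. Thus $C'$ has a density $1+g\le1/\eta$, where $\|g\|_2^2\le1/\eta$ and $g$ integrates to zero in each coordinate separately. Here we use the mechanism behind the smoothness results of \citet{LZ22}: averaging in a single coordinate is enough to make the density bounded.

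The perturbed sample has density $\sum_Sg_S$, where $g_S$ is the product of $g$ over the rows in $S\subseteq\{1,\dots,n\}$. View $L^2([0,1]^{n\times d})$ as a tensor product over the $d$ columns. The density of $\cR_n(C')$ with respect to $\cR_n(\Pi)$ is then $\sum_S\mathsf P^{\otimes d}g_S$. The function $g_S$ lies in the $d$th tensor power of $\bigcap_{k\in S}\ker\mathsf M_k$, and $\|g_S\|_2\le\eta^{-|S|/2}$. With $\epsilon=(2/3)^{d/(2n+2)}$, Lemma~\ref{lemm:contraction} gives $\|\mathsf P^{\otimes d}g_S\|_2\le(\epsilon\eta^{-1/2})^{|S|}$. Summing over nonempty $S$,
\[
\TV\big(\cR_n(C),\cR_n(\Pi)\big)\le n^2\eta+\tfrac12\big(\exp(n\epsilon\eta^{-1/2})-1\big).
\]
Take $\eta=(\epsilon/n)^{2/3}$, so that $n^2\eta=n\epsilon\eta^{-1/2}=y:=n^{4/3}\epsilon^{2/3}$. If $y\le1$, the right-hand side is at most $2y$. If $y>1$, the stated bound is trivial.
\end{proof}

\section{Examples}\label{sec:examples}

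\subsection{Simple generators}

For a test of $C_\mu$ against independence, $H=\TT$. Then $\Psi(\gamma)$ is the distance between the Rice law of $|e^{-\gamma/2}\hat\mu(m)+\zeta|$ and the Rayleigh law of $|\zeta|$. Their likelihood ratio is increasing. Taking $D=d-1$ in the proof of the lower bound shows that, for finite $\gamma$, the optimal limiting error is attained by rejecting for large values of $|T_m(\bY+\bD^*)|$. This is Rayleigh's test of circular uniformity at frequency $m$, applied to the wrapped row sums of the normalized ranks.

If $\mu$ is a point mass, each coordinate is a function of the others. With known margins, one observation separates $C_\mu$ from $\Pi$ without error. With unknown margins, Corollary~\ref{coro:size} requires $(\pi^2/3+o(1))\,d/\log d$ observations.

The triangular density $2x$ has coefficients $1/(\pi\mathrm{i}r)$, so it needs the same number to first order. Now compare it with its reflection $2(1-x)$. Only the rotation by $1/2$ matches their first coefficients, and it leaves their second coefficients with opposite signs. Hence $m=2$, $H=\{0\}$ and $\Psi(\gamma)=\operatorname{erf}(e^{-\gamma/2}/(2\pi))$. Telling these two copulas apart takes asymptotically four times as many observations as telling either from $\Pi$.

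\subsection{A nowhere bounded generator}

The pathological generator $f^*$ of \citet{LZ22} is a mixture, with weights $w_q$, of inverse square root singularities at the points $1-q$ for rational $q\in(0,1)$. It satisfies $f^*\ge1/2$ almost everywhere, and
\[
\widehat{f^*}(r)=\Big(\int_0^1\cos(2\pi ry^2)\dif y\Big)\sum_qw_q\,e(-rq).
\]
For $r=1$ the integral is about $0.244$. With their weights $w_{q_i}=2^{-i}$, the first term of the sum has modulus $1/2$, while the remaining terms add up to a number of modulus less than $1/2$. So $m(f^*,\lambda)=1$ for every enumeration of the rationals, and the threshold is that of the triangular density.

For any $M$, take a Fej\'er mean of $f^*$ of high order and reset its coefficients of order at most $M$ to those of $f^*$. The correction is uniformly small, so the result is a positive trigonometric polynomial $p$ with $m(f^*,p)>M$. By Theorem~\ref{theo:cutoff}, for every $\epsilon>0$ there is thus a real-analytic generator that ranks asymptotically cannot distinguish from $f^*$ when $d\ge\epsilon\,n\log n$.

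\section{Discussion}\label{sec:discussion}

As the dimension grows, the ranks lose a fixed generator in stages. Its position on the circle is lost when $d$ passes the order of $n$. Its shape survives until $d$ is of order $n\log n$, and is then lost one Fourier coefficient at a time, from high frequencies to low.

We have not found the limit of $\delta_{n,d}(\mu,\mu_t)$ when $d/n$ converges to a positive constant. Proposition~\ref{prop:noise} does not cover this case, since the error in \eqref{eq:Sigma} is then of the same order as the main term. Nor have we found the best constant in Theorem~\ref{theo:universal}. Let $a^*$ be the infimum of those $a$ for which the ranks under all $(d-1)$-wise independent copulas are asymptotically uniform when $d\ge a\,n\log n$. Our results give
\[
\frac3{\pi^2}\le a^*\le\frac{4}{\log(3/2)},
\]
and we do not expect the upper bound to be sharp.

Finally, \citet{LZ22} propose attaching signs to the terms of the wrapped sum. Changing a sign reverses the ranks in one column, so all of our results hold for any known choice of signs. If the signs are unknown, there are exponentially many alternatives, and Theorem~\ref{theo:universal} still gives a lower bound of order $d/\log d$ on the sample size. We expect the true order to be $d$, and it would be interesting to know whether there is again a sharp threshold.

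\end{document}
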